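# Chance-Constrained Bin Packing with Arbitrarily Correlated Item Sizes: Approximation Thresholds under Marginal Moment Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximability of chance-constrained bin packing (CBP) when item sizes are given by finitely many scenarios and may be correlated in any way. The overflow risk $\varepsilon$ is fixed. We assume that each item has a bounded coefficient of variation, and a conditional value at risk (CVaR) of at most $H$ times its mean, where $1<H<1/\varepsilon$. Let $\kappa=H(1-\varepsilon)/(1-\varepsilon H)$. For items whose means are small relative to the capacity, we determine the best asymptotic ratios attainable in polynomial time, assuming P $\ne$ NP and a variation bound large enough for $H$ to be attained. The ratio is $\kappa$ if the risk must be met exactly, and the CVaR approximation attains it. It drops to $1+\ln\kappa$ if the risk may be exceeded by an arbitrarily small constant. For items of any size, with the capacity also slightly relaxed, the best ratio lies between $1+\ln\kappa$ and $1+\ln2\kappa$. For a fixed number of bins, the same two relaxations give the optimal cost in polynomial time, for any number of items and scenarios. Without marginal bounds, no constant ratio is possible unless P = NP, even with any constant multiple of the capacity and any constant risk below one.

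**Key words:** chance-constrained programming, bin packing, correlated scenarios, conditional value at risk, approximation algorithms, hardness of approximation

## 1. Introduction

In chance-constrained bin packing, items of random size are assigned to bins so that each bin overflows with probability at most $\varepsilon$. Operating room planning is a standard example: the items are surgeries and an overflow is overtime. The distribution is commonly given as a list of scenarios. This form permits any dependence between items, such as that caused by shared staff or equipment.

Wang et al. (2021) solved this model by branch-and-cut with up to 1,000 scenarios. They found that larger scenario sets were hard to handle, and that the CVaR approximation opened extra rooms without saving time. We ask how close to the optimum an algorithm can get if its running time is polynomial in the numbers of items and scenarios, and whether it can do better than CVaR.

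### 1.1. Literature Review on Chance-Constrained Programs

Chance-constrained programs with finite support are NP-hard (Luedtke et al. 2010). Küçükyavuz and Jiang (2022) survey their mixed-integer formulations. For packing, exact methods use probabilistic covers (Song et al. 2014), column generation (Zhang et al. 2020) and bilinear formulations (Wang et al. 2021).

CVaR is the standard conservative approximation (Rockafellar and Uryasev 2002, Nemirovski and Shapiro 2006). Scaling the scenarios can tighten it, but the best scaling is NP-hard to find (Chen and Jiang 2026). Xie and Ahmed (2020) give a bicriteria algorithm for covering problems that loses constant factors in both cost and risk.

### 1.2. Literature Review on Approximation Algorithms for Bin Packing

Most guarantees for stochastic packing assume independent items (Kleinberg et al. 2000, De 2018). In that setting, Li and Yuan (2013) attain the optimal number of bins after relaxing capacity and risk by arbitrarily small constants.

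If every scenario must be satisfied, the problem is vector bin packing. Its ratio grows logarithmically with a fixed number of scenarios (Chekuri and Khanna 2004, Bansal et al. 2009, Sandeep 2021). We know of no earlier approximation scheme or tight ratio for (CBP) with arbitrary correlation and an unbounded number of scenarios.

Our proofs use several known ideas. Approximating a convex combination by a short average is Maurey's method (Pisier 1981). Barman (2015) used it algorithmically. Cheng et al. (2015) used it to maximize, approximately, the number of bounded linear inequalities satisfied by a point of the simplex; this is the closest precedent for Theorem 1. Our rounding is a variant of pipage rounding (Ageev and Sviridenko 2004). The passage from a ratio $\rho$ to $1+\ln\rho$ follows Bansal et al. (2009). The matching lower bound starts from the set systems of Feige (1998), in the spirit of Guha and Khuller (1999).

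### 1.3. Contributions of this Paper

The first three results assume the marginal bounds of Assumption 1. All hardness results assume P $\ne$ NP.

- **Exact risk.** For small items the best asymptotic ratio is $\kappa$, and a CVaR-feasible packing attains it. When $\kappa\ge8$, the best ratio is $\kappa$ for items of any size (Theorems 4 and 5).
- **Risk $\varepsilon+\delta$.** For small items, every fixed $\delta>0$ allows a ratio arbitrarily close to $1+\ln\kappa$ at the original capacity. This is optimal as $\delta\to0$. For items of any size we obtain $1+\ln2\kappa$, with the capacity enlarged by a factor $1+\delta$ (Theorems 3 and 6). For small items, $1+\ln\kappa$ is also the asymptotic integrality gap of the set covering relaxation (Corollary 1).
- **Few bins.** For a fixed number of bins, with opening costs, assignment costs and different capacities, we find a solution of at most the optimal cost, with capacity and risk relaxed by $\delta$ (Theorem 2).
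- **No marginal bounds.** Constant-factor relaxations of the number of bins, the capacity and the risk do not suffice, even together (Theorem 7).

### 1.4. Organization

Section 2 states the model and approximates a chance constraint by a short disjunction of polytopes. Section 3 gives the algorithms, and Section 4 the lower bounds. Section 5 lists open questions. Appendix A contains two deferred proofs.

## 2. Model and Reformulation

Let $\mathcal I$ be a set of $n$ items and $\mathcal J$ a set of bins. The size vector $\xi\ge0$ takes $N$ listed values with given probabilities. All data are rational, $\varepsilon\in(0,1)$ is fixed, and $\mu_i=\mathbb E\xi_i>0$. The problem is

$$
\begin{aligned}
\text{(CBP)}\qquad \text{minimize}\quad&\sum_{j}c^a_jx_j+\sum_{i,j}c^b_{ij}y_{ij}\\
\text{subject to}\quad&y_{ij}\le x_j,\qquad \sum_j y_{ij}=1,\\
&\mathbb P\Big\{\sum_i\xi_iy_{ij}>t_j\Big\}\le\varepsilon,\qquad x_j,\,y_{ij}\in\{0,1\}.
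\end{aligned}
$$

Outside Sections 3.1 and 3.2, all bins have capacity $t$, every $\xi_i$ is at most $t$, and we minimize the number of bins. The minimum is denoted OPT.

A vector $y\in[0,1]^n$ is *$(a,b)$-feasible* if
$$\mathbb P\{\xi^\top y>(1+a)t\}\le\varepsilon+b.$$
It is *feasible* if this holds with $a=b=0$. We use the same terms for sets of items, and write $\mu(W)=\sum_{i\in W}\mu_i$.

An algorithm has *asymptotic ratio* $\rho$ if it uses at most $\rho\,\mathrm{OPT}+O(1)$ bins. Here OPT always refers to the unrelaxed problem. An instance is *$\theta$-small* if $\mu_i\le\theta t$ for all $i$. Norms $\|\cdot\|_p$ are taken with respect to the scenario distribution.

### 2.1. Marginal Bounds

Let $\mathrm{CVaR}_\varepsilon(X)$ be the average of the quantile function of $X$ over $[1-\varepsilon,1]$. It is subadditive and positively homogeneous. Moreover, $\mathrm{CVaR}_\varepsilon(X)\le t$ implies $\mathbb P\{X>t\}\le\varepsilon$ (Rockafellar and Uryasev 2002).

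Fix $H\in(1,1/\varepsilon)$ and set
$$
L=\frac{1-\varepsilon H}{1-\varepsilon},\qquad \kappa=\frac HL,\qquad C_0=1+\frac{\varepsilon(H-1)^2}{1-\varepsilon}.
$$
The variable equal to $H$ with probability $\varepsilon$, and to $L$ otherwise, has mean one and second moment $C_0$. Fix also any $C\ge C_0$.

**Assumption 1.** *Every item satisfies $\mathrm{CVaR}_\varepsilon(\xi_i)\le H\mu_i$ and $\mathbb E\xi_i^2\le C\mu_i^2$.*

The assumption does not restrict dependence. The constant $C$ affects running times and the required smallness of items, but not the ratios.

For example, suppose all coefficients of variation are at most $c$, where $0<c^2<(1-\varepsilon)/\varepsilon$. By the Cauchy–Schwarz inequality, this is exactly Assumption 1 with $H=1+c\sqrt{(1-\varepsilon)/\varepsilon}$ and $C=C_0=1+c^2$. Then
$$
\kappa=\frac{1+c\sqrt{(1-\varepsilon)/\varepsilon}}{1-c\sqrt{\varepsilon/(1-\varepsilon)}}.
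$$
All nine surgery types reported by Wang et al. (2021) have coefficient of variation below $1.2$. For $c=1.2$ and $\varepsilon=0.05$, we get $\kappa\approx8.60$ and $1+\ln\kappa\approx3.15$.

**Lemma 1.** *Under Assumption 1, if $\mu^\top y\le t/H$, then $\mathrm{CVaR}_\varepsilon(\xi^\top y)\le t$ and $y$ is feasible. If $y$ is feasible, then $\mu^\top y\le t/L$.*

*Proof.* Subadditivity gives $\mathrm{CVaR}_\varepsilon(\xi^\top y)\le H\mu^\top y$, which proves the first claim. If $y$ is feasible, the quantile function of $\xi^\top y$ is at most $t$ on $(0,1-\varepsilon)$. Integrating it gives $\mu^\top y\le(1-\varepsilon)t+\varepsilon H\mu^\top y$. □

In running times, $\varepsilon$, $H$, $C$ and all accuracy parameters are constants. If $H$ is irrational, the algorithms use a sufficiently close rational upper bound.

### 2.2. A Disjunctive Reformulation

By Markov's inequality, for every real $s$ and every $d>0$,
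$$
\|X-X'\|_1\le d^2t\quad\Longrightarrow\quad \mathbb P\{X'>s+dt\}\le\mathbb P\{X>s\}+d. \tag{1}
$$
It therefore suffices to approximate the load of a bin in the $1$-norm. Define
$$
Y=\{y\in[0,1]^n:\mu^\top y\le t/L\},\qquad
Q(v)=\{y\in Y:\|\xi^\top y-\xi^\top v\|_1\le d^2t\}.
$$
The polytope $Q(v)$ has a linear description with $N$ extra continuous variables.

**Theorem 1.** *Under Assumption 1, for every $d\in(0,1)$ there are a constant $k$ and a polynomial-time computable list $\mathcal L\subseteq Y$ with*
$$|\mathcal L|\le\min\{n+1,\;2+\mu(\mathcal I)/t\}^k$$
*such that $\bigcup_{v\in\mathcal L}Q(v)$ contains all feasible vectors and only $(2d,2d)$-feasible vectors.*

*Proof.* Put $M=t/L$ and $\rho=d^2t/3$. Let $r=\lceil CM^2/\rho^2\rceil$, which is a constant.

Given $y\in Y$, draw a function of the scenario as follows. Choose $M\xi_i/\mu_i$ with probability $y_i\mu_i/M$, and the zero function with the remaining probability. Its expectation is $\xi^\top y$, and its squared $2$-norm is at most $CM^2$. The average of $r$ independent draws thus has expected squared distance at most $CM^2/r\le\rho^2$ from $\xi^\top y$. Hence some such average $g$ satisfies $\|g-\xi^\top y\|_1\le\rho$.

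Enumerate the at most $(n+1)^r$ possible averages $g$. For each, find $v\in Y$ minimizing $\|g-\xi^\top v\|_1$ by linear programming. Keep a maximal subfamily of these vectors whose loads are pairwise more than $\rho$ apart in the $1$-norm. The load of every $y\in Y$ is then within $3\rho=d^2t$ of a retained load.

Let $\mathcal L$ consist of the retained vectors that are $(d,d)$-feasible. Both containment claims follow from (1).

It remains to bound $|\mathcal L|$ independently of $n$. Let $G$ be a standard Gaussian vector in the Euclidean space of functions of the scenario, with norm $\|\cdot\|_2$. Each $G_i=\langle G,\xi_i/\mu_i\rangle$ is centered normal with variance at most $C$. For $s=\sqrt{2C\ln(2+\mu(\mathcal I)/t)}$,
$$
\mathbb E\max_{y\in Y}\langle G,\xi^\top y\rangle
\le sM+\sum_i\mu_i\,\mathbb E(G_i-s)^+
\le sM+\mu(\mathcal I)\sqrt C\,e^{-s^2/(2C)}
\le sM+\sqrt C\,t.
$$
Sudakov's inequality states that the expected maximum of $\langle G,\cdot\rangle$ over $p$ points at pairwise distance at least $\rho$ is at least $c_0\rho\sqrt{\ln p}$, for an absolute constant $c_0>0$ (Ledoux and Talagrand 1991). The retained loads are also $\rho$-separated in the $2$-norm. Therefore $\ln|\mathcal L|=O(\ln(2+\mu(\mathcal I)/t))$. □

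## 3. Approximation Algorithms for (CBP)

Assumption 1 holds throughout this section.

### 3.1. Rounding a Fractional Assignment

A fractional assignment is a nonnegative matrix $(y_{ij})$ whose rows sum to one. Its columns $y_j$ correspond to $m$ bins. We also allow one unconstrained column for rejected items.

**Lemma 2.** *Suppose each bin $j$ satisfies $\mu^\top y_j\le t_j/L$, and $\mu_i\le\theta t_j$ whenever $0<y_{ij}<1$. Given any linear cost, one can find in polynomial time an integral assignment $\hat y$ within the support of $y$, of no greater cost, such that every bin satisfies*
$$
\|\xi^\top\hat y_j-\xi^\top y_j\|_2\le\Big(\sqrt{2mC\theta/L}+\sqrt C\,\theta\Big)t_j. \tag{2}
$$

*Proof.* Consider the following potential, in which the outer sum is over the $m$ bins:
$$
\Phi(v)=\sum_jt_j^{-2}\Big(\|\xi^\top v_j-\xi^\top y_j\|_2^2+2\sum_iv_{ij}(1-v_{ij})\|\xi_i\|_2^2\Big).
$$
We start from $v=y$, where $\Phi\le2mC\theta/L$.

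Suppose two rows of $v$ are fractional. In each, choose a direction that shifts mass between two positive entries. Some nonzero combination of these two directions leaves the cost unchanged. Along it $\Phi$ is concave, because $\|X+X'\|_2^2\le2\|X\|_2^2+2\|X'\|_2^2$. We can therefore move to an endpoint of the feasible segment without increasing $\Phi$. This creates a new zero entry.

After at most $n(m+1)$ steps, at most one row is fractional. Assign that item to the cheapest column in its support. This changes the load of bin $j$ by at most $\sqrt C\theta t_j$ in the $2$-norm. □

### 3.2. A Fixed Number of Bins

The *knapsack problem* asks for a feasible set of maximum profit for one bin, given nonnegative item profits.

**Theorem 2.** *Let Assumption 1 hold and fix $\delta\in(0,1)$.*

*(a) For every fixed $m=|\mathcal J|$, there is a polynomial-time algorithm that, given a feasible instance of (CBP), returns an assignment of at most the optimal cost in which every bin is $(\delta,\delta)$-feasible. For equal capacities, the running time is a function of $m$ times a polynomial whose degree does not depend on $m$.*

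*(b) For the knapsack problem, a $(\delta,\delta)$-feasible set of at least the optimal profit can be found in polynomial time.*

*(c) There is $\theta>0$ such that, for $\theta$-small knapsack instances, a $(0,\delta)$-feasible set of at least $1-\delta$ times the optimal profit can be found in polynomial time.*

*Proof.* Let $d=\delta/3$. Choose $\theta>0$ so that the factor in parentheses in (2) is at most $d^2$. Call item $i$ *large for bin $j$* if $\mu_i>\theta t_j$. By Lemma 1, a feasible bin holds at most $1/(L\theta)$ items that are large for it.

(a) Enumerate the set of open bins. For each open bin $j$, enumerate its large items and a vector $v_j$ from the list of Theorem 1 for capacity $t_j$. For each combination, minimize the cost over fractional assignments to the open bins that agree with the chosen large items and satisfy $y_j\in Q(v_j)$.

One of these linear programs admits an optimal solution of (CBP). Round the cheapest solution found by Lemma 2. Its bins were $(2d,2d)$-feasible, so by (1) they are $(3d,3d)$-feasible after rounding.

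For fixed $m$, there are polynomially many combinations. For equal capacities, feasibility implies $\mu(\mathcal I)\le mt/L$. The length of the list and the total number of large items are then bounded by functions of $m$.

(b) Apply the same procedure to one bin and a rejection column, with the negative profit as cost.

(c) There are no large items. Multiply the fractional solution for the bin by $1-\delta$ before rounding. By (1), the rounded load exceeds $\big((1-\delta)(1+2d)+d\big)t$ with probability at most $\varepsilon+3d$. This threshold is at most $t$. □

### 3.3. Many Bins with Relaxed Risk

Let LP be the value of the set covering relaxation
$$
\min\Big\{\sum_Wx_W:\ \sum_{W\ni i}x_W\ge1\ \ \forall i,\quad x\ge0\Big\},
$$
where $W$ ranges over the feasible sets. By Lemma 1, $L\mu(\mathcal I)/t\le\mathrm{LP}\le\mathrm{OPT}$.

> **Algorithm 1: Greedy Packing by Mean Load**
> 1. Set $R=\mathcal I$.
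> 2. While $\mu(R)>t/H$, solve the knapsack problem on $R$ with profits $\mu_i$, exactly or approximately. Put the resulting set in a new bin and remove it from $R$.
> 3. Put the remaining items in one bin.

**Lemma 3.** *Suppose each set chosen in step 2 has at least $\lambda$ times the optimal profit. Then Algorithm 1 uses at most $\lambda^{-1}(1+\ln2\kappa)\mathrm{LP}+1$ bins. For $\theta$-small instances with $\theta H<1$, the term $2\kappa$ can be replaced by $\kappa/(1-\theta H)$.*

*Proof.* Subsets of feasible sets are feasible. Averaging over an optimal solution of the relaxation shows that the optimal profit on $R$ is at least $\mu(R)/\mathrm{LP}$.

If $\mu(R)>t/H$, the optimal profit is also at least $a=t/(2H)$. Either one item has mean at least $a$, or we can add items until their total mean lies in $[a,t/H]$ and apply Lemma 1. For $\theta$-small instances we can take $a=t/H-\theta t$.

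Each iteration thus lowers $\mu(R)$ by at least $\lambda\max\{a,\mu(R)/\mathrm{LP}\}$. This bound is nondecreasing in $\mu(R)$, so the number of iterations is at most
$$
\frac1\lambda\int_0^{t\,\mathrm{LP}/L}\frac{ds}{\max\{a,s/\mathrm{LP}\}}
=\frac{\mathrm{LP}}\lambda\Big(1+\ln\frac t{La}\Big).\qquad\square
$$

**Theorem 3.** *Let Assumption 1 hold and fix $\delta,\eta\in(0,1)$.*

*(a) Every instance can be packed in polynomial time into at most $(1+\ln2\kappa)\mathrm{OPT}+1$ bins that are $(\delta,\delta)$-feasible.*

*(b) There is $\theta>0$ such that every $\theta$-small instance can be packed in polynomial time into at most $(1+\ln\kappa+\eta)\mathrm{OPT}+1$ bins that are $(0,\delta)$-feasible.*

*Proof.* The last bin of Algorithm 1 is feasible by Lemma 1. For (a), use Theorem 2(b) in step 2 and apply Lemma 3 with $\lambda=1$. For (b), use Theorem 2(c) with accuracy $\delta'\le\delta$, so that $\lambda=1-\delta'$. Take $\delta'$ and then $\theta$ sufficiently small. □

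### 3.4. Many Bins with Exact Risk

**Theorem 4.** *Let Assumption 1 hold and fix $\eta>0$. Every instance can be packed in polynomial time into at most*
$$\big(\max\{\kappa,\ \kappa/2+1+\ln2\kappa\}+\eta\big)\mathrm{OPT}+2$$
*feasible bins. The maximum equals $\kappa$ when $\kappa\ge8$. For sufficiently small $\theta$, every $\theta$-small instance can be packed in polynomial time into at most $(\kappa+\eta)\mathrm{OPT}+1$ bins whose loads have CVaR at most $t$.*

*Proof.* Fix a small $\theta>0$, and call an item large if $\mu_i>\theta t$. Let $\mathcal B$ be the set of large items. Run First Fit on the means with capacity $t/H$, taking the large items first. An item of mean above $t/H$ gets its own bin. By Lemma 1, all bins are feasible.

If a small item opens a bin, then all bins but the last have mean above $(1-\theta H)t/H$. Since $\mu(\mathcal I)\le t\,\mathrm{OPT}/L$, at most $\kappa\,\mathrm{OPT}/(1-\theta H)+1$ bins are used. With Lemma 1, this also proves the claim for $\theta$-small instances.

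Otherwise, at most $2H\mu(\mathcal B)/t+1$ bins are used, because First Fit leaves at most one bin half full or less. If $\mu(\mathcal B)\le t\,\mathrm{OPT}/(2L)$, this is at most $\kappa\,\mathrm{OPT}+1$.

In the remaining case the small items have total mean below $t\,\mathrm{OPT}/(2L)$, and we use a second packing. Pack $\mathcal B$ by Algorithm 1, solving each knapsack problem exactly by enumerating sets of at most $1/(L\theta)$ items. Pack the small items separately by First Fit. This uses at most
$$\Big(1+\ln2\kappa+\frac{\kappa}{2(1-\theta H)}\Big)\mathrm{OPT}+2$$
bins. Return the better of the two packings. □

## 4. Lower Bounds

In all instances below, the probabilities have a common denominator of polynomial size. The results therefore hold for equiprobable scenarios.

The first two reductions share one idea. A *stress scenario* multiplies every size by almost $\kappa$ and has probability at or just below $\varepsilon$. A bin filled beyond about $1/\kappa$ of its normal capacity spends nearly all its risk on this scenario. Rare further scenarios then force the bin to have a combinatorial structure.

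**Lemma 4.** *For every $\kappa'\in(1,\kappa)$ there is $\pi_0\in(0,\min\{\varepsilon,1-\varepsilon\})$ with the following property. Suppose $0\le X\le B$ with $B\ge\kappa'$, and*
$$\mathbb P\{X=1\}\ge1-\varepsilon-\pi,\qquad \mathbb P\{X=\kappa'\}\ge\varepsilon-\pi,\qquad \pi B^2\le\pi_0.$$
*Then $X$ satisfies Assumption 1.*

*Proof.* Let $X_0$ equal $\kappa'$ with probability $\varepsilon$, and $1$ otherwise. Both $\kappa$ and $C_0$ increase strictly with $H$, so $X_0$ satisfies both inequalities of Assumption 1 strictly. We can couple $X$ and $X_0$ so that $\|X-X_0\|_2^2\le2\pi B^2$. The mean, the second moment and CVaR are continuous in this norm. □

### 4.1. Exact Risk

**Theorem 5.** *For every $\eta>0$ there is $\delta>0$ such that the following holds for every $\theta>0$. Unless P = NP, no polynomial-time algorithm packs all $\theta$-small instances satisfying Assumption 1 into $(\delta,0)$-feasible bins with asymptotic ratio $\kappa-\eta$.*

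*Proof.* Choose rational $\kappa'\in(1,\kappa)$ and $\delta\in(0,1)$ with $\kappa'/(1+\delta)>\kappa-\eta$. Suppose such an algorithm exists.

Let $G$ be a $q$-colorable graph with $v$ vertices and at least one edge. For a large constant $s$, take $qs$ disjoint copies of $G$. Their vertices are the items, and the capacity is $t=sv$. Let $\pi=\pi_0/t^2$, with $\pi_0$ taken rational. There are three kinds of scenarios.

- With probability $1-\varepsilon-\pi$, all sizes are $1$.
- With probability $\varepsilon$, all sizes are $\kappa'$.
- With probability $\pi$, a uniformly random edge is chosen. Its endpoints have size $t$, and all other sizes are $0$.

For large $s$ the instance is $\theta$-small, and Lemma 4 gives Assumption 1. Shifting the colors cyclically across the copies gives $q$ independent sets of exactly $t$ items. Each overflows only in the stress scenario, so $\mathrm{OPT}\le q$.

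If $q$ is at least a suitable constant $q_0$, the algorithm uses fewer than $\kappa'q/(1+\delta)$ bins. Some bin then has more than $(1+\delta)t/\kappa'$ items, and its load exceeds $(1+\delta)t$ in the stress scenario. It has no risk left, so it contains no edge. One copy of $G$ thus yields an independent set of at least $v/(\kappa'q)$ vertices.

Removing this set and repeating colors $G$ with $O(q\log v)$ colors. Trying all $q\ge q_0$ approximates the chromatic number within a factor $O(\log v)$. This implies P = NP (Lund and Yannakakis 1994). □

For small items, no efficient method that respects $\varepsilon$ therefore has a better worst-case ratio than the CVaR approximation.

### 4.2. Relaxed Risk

We use the following form of the theorem of Feige (1998). The *frequency* of an element is the number of sets that contain it.

**Proposition 1.** *For all $A,\gamma>0$ there is a constant $f$ such that, given an integer $m$ and a family $\mathcal T$ of subsets of a set $\mathcal E$ with frequencies at most $f$, it is NP-hard to distinguish the following cases.*

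- *Yes: some $m$ sets of $\mathcal T$ partition $\mathcal E$ into equal parts.*
- *No: for every $\alpha\in[0,A]$, any collection of at most $\alpha m$ sets leaves at least $(e^{-\alpha}-\gamma)|\mathcal E|$ elements uncovered.*

*Both $m$ and $|\mathcal E|/m$ may be assumed to exceed any given constant.*

*Proof.* See Appendix A.1. □

**Theorem 6.** *For every $\eta>0$ there is $\delta>0$ such that the following holds for every $\theta>0$. Unless P = NP, no polynomial-time algorithm packs all $\theta$-small instances satisfying Assumption 1 into $(\delta,\delta)$-feasible bins with asymptotic ratio $1+\ln\kappa-\eta$.*

*Proof.* Let $A=1+\ln\kappa$. Take rational $\kappa'\in(1,\kappa)$ close to $\kappa$, and a small rational $\gamma>0$ with $B:=4/\gamma\ge\kappa'$. Let $f$ be given by Proposition 1. Choose a power $\beta$ of $1/2$, a rational $\pi>0$ and $\delta>0$ with
$$\beta\le\frac1{8f^2},\qquad \pi\le\frac{\pi_0}{B^2},\qquad \delta<\frac{\pi\beta}2.$$

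*The instance.* The items are the elements of $\mathcal E$, and $t=|\mathcal E|/m$. Give each $T\in\mathcal T$ a coin $b_T\in\{0,1\}$ with mean $\beta$. We take the coins pairwise independent, which needs only polynomially many outcomes (Alon et al. 1986). An item is *active* if no set containing it has $b_T=1$. The scenarios are as follows.

- With probability $1-\varepsilon-\pi\beta$, all sizes are $1$.
- With probability $\varepsilon-\pi(1-\beta)$, all sizes are $\kappa'$.
- With probability $\pi$, the coins are drawn. Active items have size $B$, and the others have size $0$.

Lemma 4 gives Assumption 1. For large $t$, all sizes are at most $t$ and the instance is $\theta$-small.

A set $T\in\mathcal T$ with $t$ elements has load zero in a coin scenario with $b_T=1$. Its risk is thus at most $\varepsilon-\pi(1-\beta)+\pi(1-\beta)=\varepsilon$. In the Yes case, $\mathrm{OPT}\le m$.

*Structure of a heavy bin.* Call a $(\delta,\delta)$-feasible bin $W$ *heavy* if $|W|>(1+\delta)t/\kappa'$. We claim that every heavy bin satisfies
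$$|W\setminus T|<\gamma t\quad\text{for some }T\in\mathcal T. \tag{3}$$

The load of a heavy bin exceeds $(1+\delta)t$ in the stress scenario. Conditional on a coin scenario, its load must therefore be at most $(1+\delta)t\le2t$ with probability at least $\beta-\delta/\pi>\beta/2$. On this event, $W$ has at most $\gamma t/2$ active items.

Suppose (3) fails. On the same event, at least half of $W$ is inactive, and so is at least half of $W\setminus T$ for every $T$. Hence the variable
$$
Z=\sum_{T}b_T\frac{|W\cap T|}{|W|}\sum_{T'\ne T}b_{T'}\frac{|(W\setminus T)\cap T'|}{|W\setminus T|}
$$
is at least $1/4$ there. Pairwise independence and the frequency bound give $\mathbb EZ\le f^2\beta^2$. The event thus has probability at most $4f^2\beta^2\le\beta/2$. This contradiction proves (3).

*The No case.* Consider a packing with $\alpha m$ heavy bins. If $\alpha>A$, it has more than $Am$ bins. Otherwise, by (3), the heavy bins hold at most
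$$(1-e^{-\alpha}+\gamma)mt+\alpha m\gamma t$$
items. Every other bin holds at most $t/\kappa''$ items, where $\kappa''=\kappa'/(1+\delta)$. The number of bins, divided by $m$, is therefore at least
$$
\alpha+\kappa''e^{-\alpha}-\kappa\gamma(1+A)\ \ge\ 1+\ln\kappa''-\kappa\gamma(1+A).
$$
This exceeds $A-\eta/2$ when $\kappa-\kappa'$, $\gamma$ and $\delta$ are small enough. For large $m$, an algorithm with asymptotic ratio $A-\eta$ would distinguish the two cases. □

The same construction gives an unconditional statement.

**Corollary 1.** *Over $\theta$-small instances satisfying Assumption 1, the asymptotic worst-case value of $\mathrm{OPT}/\mathrm{LP}$ tends to $1+\ln\kappa$ as $\theta\to0$.*

*Proof.* Lemma 3, with exact knapsack solutions, gives the upper bound.

For the lower bound, let $\mathcal E$ consist of all $f$-subsets of a set of $fm$ points. For each point, let $\mathcal T$ contain the set of all $f$-subsets through that point. Apply the construction of Theorem 6. Every member of $\mathcal T$ has $t$ elements and is feasible. Giving each the weight $1/f$ shows that $\mathrm{LP}\le m$.

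As $m\to\infty$, the fraction left uncovered by $\alpha m$ members tends to $(1-\alpha/f)^f$, uniformly for $\alpha\le A$. For large $f$ and $m$, the No case therefore holds, and $\mathrm{OPT}\ge(A-\eta/2)m$. □

### 4.3. Instances without Marginal Bounds

**Theorem 7.** *Fix $\varepsilon\in(0,1)$ and an integer $K\ge2$. Unless P = NP, no polynomial-time algorithm packs every instance into at most $K\,\mathrm{OPT}+K$ bins, each of whose loads exceeds $Kt$ with probability at most $1-1/K$. This holds even if every size is $0$ or $t$.*

*Proof.* See Appendix A.2. □

## 5. Concluding Remarks

Under bounds on the marginals alone, the approximability of (CBP) does not deteriorate with the number of scenarios. For small items it is $\kappa$ when the risk is exact, and $1+\ln\kappa$ when the risk has an arbitrarily small tolerance. For independent items, relaxing both risk and capacity gives ratio one (Li and Yuan 2013). The term $\ln\kappa$ is therefore caused by correlation.

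These are worst-case results. The degrees of our polynomial running times grow with the accuracy, and we make no claim that the algorithms compete with branch-and-cut in practice.

For items of arbitrary size, a gap of $\ln2$ remains in the relaxed problem, and the exact problem is not settled for small $\kappa$. We also do not know the best ratio for a prescribed tolerance $\delta$, or whether Theorem 3 holds under the CVaR bound alone.

## Appendix A: Proofs

### A.1. Proof of Proposition 1

This is a version of Feige's construction, included to verify the properties we need.

A Label Cover instance is a biregular bipartite graph with sides $U,V$, alphabets $\Sigma_U,\Sigma_V$, and a map $\phi_{uv}:\Sigma_U\to\Sigma_V$ on each edge. A labeling $\sigma$ satisfies the edge $uv$ if $\phi_{uv}(\sigma(u))=\sigma(v)$. For every $s_0>0$ there are constant alphabets for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a fraction $s_0$ of the edges (Raz 1998, Feige 1998).

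Fix an integer $h\ge2$. An element of $\mathcal E$ consists of a vertex $v\in V$, a sequence $u_1,\dots,u_h$ of its neighbors with repetitions allowed, and a function $a:\Sigma_V\to\{1,\dots,h\}$. For $u\in U$ and $x\in\Sigma_U$, the set $T(u,x)$ contains this element if, for some position $p$,
$$u_p=u\quad\text{and}\quad a(\phi_{uv}(x))=p.$$
Frequencies are at most $f=h|\Sigma_U|$. Put $m=|U|$. By biregularity, each set contains a fraction $1/m$ of the elements.

If $\sigma$ satisfies all edges, the sets $T(u,\sigma(u))$ partition $\mathcal E$. Indeed, an element belongs exactly to the set with $u=u_{a(\sigma(v))}$.

Now suppose no labeling satisfies more than a fraction $s_0$ of the edges. A collection of at most $\alpha m$ sets gives lists $\Lambda(u)\subseteq\Sigma_U$ of average size at most $\alpha\le A$. Choose an element uniformly at random. Each $u_p$ is uniform on $U$. For any $Q\ge1$, the probability that some $\Lambda(u_p)$ has more than $Q$ labels is thus at most $hA/Q$.

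Fix positions $p\ne p'$. The probability that both lists have at most $Q$ labels and have intersecting images in $\Sigma_V$ is at most $Q^2s_0$. To see this, label each $u$ at random from its list. Independently, label each $v$ with the image of a random label from the list of a random neighbor. Use arbitrary labels for empty lists. The expected fraction of satisfied edges is at least the probability in question divided by $Q^2$.

When the $h$ images are pairwise disjoint, the element is uncovered with probability at least $(1-1/h)^{\sum_p|\Lambda(u_p)|}$ over the choice of $a$. By Jensen's inequality, the uncovered fraction is at least
$$(1-1/h)^{h\alpha}-hA/Q-h^2Q^2s_0.$$
Choose $h$, $Q$ and $s_0$, in this order, so that this is at least $e^{-\alpha}-\gamma$ for all $\alpha\le A$.

Finally, disjoint copies of the Label Cover instance increase $m$, and duplicating every element increases $|\mathcal E|/m$. □

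### A.2. Proof of Theorem 7

Let $\beta\le\varepsilon$ be a power of $1/2$. Choose $R_0$ with $(1-\beta)^{R_0}<1/(2K)$. Apply Proposition 1 with $A=4KR_0$ and $\gamma<e^{-A}$. In the No case, no $Am$ sets cover $\mathcal E$.

We may assume that every element lies in some set. By adding singleton sets, we may then assume that every frequency equals $f\ge2$. This does not change the minimum size of a cover. Choose a constant $R$ with
$$\mathbb P\{\mathrm{Binomial}(R,\beta^f)\le K\}<\frac1{2KR_0},$$
and let $q=2^{f+1}Km(Rf)^2|\mathcal E|+1$.

*The instance.* Make $q$ clones of each set. For every element, and every choice of one clone of each of its $f$ sets, create an item. We regard the item as a set of $f$ clones.

Give the clones coins with mean $\beta$ that are $R_0Rf$-wise independent. This needs polynomially many scenarios (Alon et al. 1986). An item has size $t$ if all its coins equal one, and size zero otherwise.

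In the Yes case, open a bin for each clone of each of the $m$ covering sets. Assign every item to one of these clones that it contains. A bin has positive load only when its coin equals one, so $\mathrm{OPT}\le qm$. The supposed algorithm would then use at most $2Kqm$ bins. We show that this is impossible in the No case.

*Structure of a bin.* Let $W$ be a bin whose load exceeds $Kt$ with probability at most $1-1/K$. By the choice of $R$, it does not contain $R$ pairwise disjoint items.

Call a clone $v$ a *hub* of $W$ if $W$ contains $R$ items whose pairwise intersections equal $\{v\}$. The bin has fewer than $R_0$ hubs. Otherwise, fix $R_0$ hubs and $R$ such items for each. By a union bound, both of the following hold with probability above $1-1/K$:

- Some fixed hub has coin one.
- For each fixed hub, more than $K$ of its $R$ items have all their other coins equal to one.

Together these give a load above $Kt$, a contradiction.

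Any two clones lie together in at most $\Delta=|\mathcal E|q^{f-2}$ items. Suppose $v$ is not a hub, and take a maximal family of items of $W$ that contain $v$ and are otherwise disjoint. It has fewer than $R$ members. Every item of $W$ that contains $v$ meets one of them in another clone. Hence $v$ lies in at most $Rf\Delta$ items of $W$.

Now take a maximal disjoint family among the items of $W$ that contain no hub. Its union has at most $Rf$ clones, none of them a hub, and it meets every such item. So $W$ has at most $(Rf)^2\Delta$ items that contain none of its hubs.

*The No case.* Suppose there is a packing with at most $2Kqm$ bins. At most $2KR_0qm$ clones are hubs of some bin. Hence at most $4KR_0m=Am$ sets have more than half of their clones among the hubs.

These sets leave some element uncovered. That element gives at least $(q/2)^f$ items that contain no hub of any bin. But the packing holds at most
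$$2Kqm\,(Rf)^2|\mathcal E|\,q^{f-2}<(q/2)^f$$
such items, a contradiction. □
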